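# ASYMPTOTIC LOWER BOUNDS FOR THE LINEAR RATE OF THE PROXIMAL POINT ALGORITHM AT A UNIQUE SOLUTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $T$ be a maximal monotone operator on $\mathbb R^n$ whose inverse grows at most linearly at 0, with best constant $a$. Luque showed that the proximal point algorithm with parameter $c$ converges at a linear rate of at most $a/(a^2+c^2)^{1/2}$. We ask how much smaller the true asymptotic rate can be, for all starting points at once.

Suppose that the solution is unique and that the resolvents of $T$ are directionally differentiable there, as they are for polyhedral and semialgebraic operators. Then some starting points give a rate of at least $a/(a+K^nc)$, where $K$ is an absolute constant. The exponential cannot be removed. For all $n\ge2$ and $a,c>0$ there is a polyhedral operator, with a unique solution and growth constant at least $a$, for which every exactly computed sequence has rate at most $a/(a+(7/4)^{n-1}c)$. For linear operators the corresponding factor is only of order $n$. No positive lower bound survives if uniqueness, directional differentiability or finite dimension is dropped.

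## 1. Introduction

We work in $\mathbb R^n$, with inner product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$. Let $T$ be a maximal monotone operator whose solution set $\bar Z=T^{-1}0$ is nonempty, and write $|z-\bar Z|$ for the distance from $z$ to $\bar Z$. We call $T$ polyhedral if its graph is a finite union of convex polyhedra. For $c>0$ the resolvent $P_c=(I+cT)^{-1}$ is single-valued and defined everywhere (Minty 1962). Both $P_c$ and $I-P_c$ are firmly nonexpansive, and so monotone and nonexpansive (Rockafellar 1976, Prop. 1).

The proximal point algorithm (PPA) computes $z^{k+1}$ as an approximation of $P_{c_k}z^k$. We use the criterion of Luque (1984),

$$(A_r)\qquad |z^{k+1}-P_{c_k}z^k|\le\varepsilon_k\min\{1,|z^{k+1}-z^k|^r\},\qquad \varepsilon_k\ge0,\quad\sum_k\varepsilon_k<\infty,$$

always with $r\ge1$. The algorithm is exact when $\varepsilon_k\equiv0$. Its linear convergence is usually derived from the growth condition

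$$\exists\delta>0:\quad |w|<\delta,\ z\in T^{-1}w\ \Longrightarrow\ |z-\bar Z|\le a|w|. \tag{1.1}$$

**Theorem 1.1** (Luque 1984, Th. 2.1). Suppose that (1.1) holds and $0<c_k\uparrow c<\infty$. For every sequence generated with $(A_r)$, $r\ge1$, the distance $|z^k-\bar Z|$ tends to zero linearly, with asymptotic factor at most $a/(a^2+c^2)^{1/2}$.

Let $a(T)\in[0,\infty]$ be the infimum of the constants $a>0$ allowed in (1.1). The true asymptotic rate of the exact algorithm is

$$\rho(T,c)=\sup_{z^0}\ \limsup_{k\to\infty}|P_c^kz^0-\bar Z|^{1/k}.$$

Theorem 1.1 bounds $\rho(T,c)$ from above in terms of $a(T)$. Luque showed that equality holds for the plane rotation $J(z_1,z_2)=(-z_2,z_1)$. Our question is whether $a(T)$ also bounds $\rho(T,c)$ from below.

Some hypothesis is needed. Adding the normal cone of the positive quadrant to $J$ leaves $a(T)=1$, yet makes the algorithm terminate from every starting point (Section 4). In that example the solution set is a ray. We shall assume that the solution is unique, place it at the origin, and ask for one-sided derivatives there:

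**(H)** $\bar Z=\{0\}$, and $\lim_{t\downarrow0}t^{-1}P_c(th)$ exists for all $c>0$ and $h\in\mathbb R^n$.

The limit exists if $T$ is single-valued near 0 and differentiable at 0. It also exists for every semialgebraic $T$, and so for every polyhedral $T$, because a bounded semialgebraic function of one variable has one-sided limits.

Let $K_n$ be the least constant such that

$$\rho(T,c)\ge\frac{a(T)}{a(T)+K_nc} \tag{1.2}$$

for all $c>0$ and all $T$ on $\mathbb R^n$ that satisfy (H) and have $a(T)<\infty$. We prove that $K_n$ is finite and grows exponentially:

$$(7/4)^{n-1}\le K_n\le K^n\qquad(n\ge2),$$

with $K$ an absolute constant. The value of $K$ obtained is very large, and we do not determine the optimal base.

The upper estimate is Theorem 2.1. Up to a factor depending on the aperture, it holds on a whole cone of starting points near the solution, and it tolerates small errors. The lower estimate is Theorem 3.1, and is realized by polyhedral operators. Section 4 characterizes superlinear convergence under (H), and shows that each hypothesis is needed.

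Theorem 1.1 has been localized and extended by Leventhal (2009) and Rockafellar (2023). Optimal factors for relaxed iterations were found by Tao and Yuan (2018) and Gu and Yang (2019). These are upper bounds, and their optimality refers to the worst operator in a class. The opposite, best-case, question was raised by Bauschke, Dao, Noll and Phan (2016), who studied it for a family of problems in the plane.

A converse is known when the distance to $\bar Z$ contracts by a fixed factor $\beta$ at every step, from every nearby point (Luke, Teboulle and Thao 2020). In our setting the triangle inequality then gives $\beta\ge a(T)/(a(T)+c)$. This says nothing about $\rho(T,c)$, since every sequence might leave the slowly contracting points behind for good.

The closest earlier result we know is a matrix inequality of Davies and Simon (2006). For linear $T$ it yields (1.2) with the sharp constant $\cot(\pi/4n)\sim4n/\pi$, as explained at the end of Section 2. Thus their bound has a nonlinear counterpart, but piecewise linearity is already enough to change the constant from linear to exponential in $n$.

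We close the section with the two inequalities on which the lower bound for $\rho$ rests. Assume (H), fix $c$, and put $Sh=\lim_{t\downarrow0}t^{-1}P_c(th)$. The map $S$ is positively homogeneous, monotone and nonexpansive. Since the difference quotients are nonexpansive, they converge uniformly on the unit sphere, so that

$$P_ch=Sh+o(|h|). \tag{1.3}$$

**Proposition 1.2.** Let $S$ be positively homogeneous, monotone and nonexpansive, and let $x,y$ be unit vectors. Then for every $m\ge1$

$$\langle x,y\rangle\le|S^my|+(1-|S^mx|^2)^{1/2}. \tag{1.4}$$

If $x=Su$ for some $u$, then also

$$\langle x,y\rangle\le3\,(|u|\,|Sy|)^{1/2}. \tag{1.5}$$

*Proof.* For $t>0$, expanding $|tS^mx-S^my|^2\le|tx-y|^2$ gives

$$\langle x,y\rangle\le|S^my|+\frac t2(1-|S^mx|^2)+\frac1{2t}.$$

The infimum over $t$ is (1.4). Similarly, $\langle tx-Sy,\,tu-y\rangle\ge0$ gives

$$\langle x,y\rangle\le t|u|+|u||Sy|+|Sy|/t.$$

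Hence $\langle x,y\rangle\le2\sqrt p+p$ with $p=|u||Sy|$. This implies (1.5) if $p\le1$, and (1.5) is trivial if $p>1$. ∎

## 2. Linear Convergence: A Lower Bound on the Rate

This section shows that sequences which start in a slow direction can gain speed only by a factor that depends on the dimension.

**Theorem 2.1.** Let $T$ be a maximal monotone operator on $\mathbb R^n$ satisfying (H). Let $c>0$, and let $a$ be a real number with $0<a\le a(T)$. There is a unit vector $\xi$ with the following property. For each $\theta\in(0,1]$ there is $\eta>0$ such that every sequence generated by the PPA with $(A_r)$, $r\ge1$, and

$$0<|z^0|\le\eta,\qquad\langle z^0,\xi\rangle\ge\theta|z^0|,\qquad\sum_k\varepsilon_k\le\eta,\qquad\sup_k|c_k-c|\le\eta \tag{2.1}$$

satisfies

$$\liminf_{k\to\infty}|z^k|^{1/k}\ge\frac a{a+K^n\theta^{-6}c}. \tag{2.2}$$

Here $K$ is an absolute constant, which may be taken to be $2^{76}$. In particular $\rho(T,c)\ge a/(a+K^nc)$.

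A sequence that accelerates has to pass through all intermediate speeds. We shall see that well separated speeds occur in directions that make angles of almost $\pi/2$ or more, and that $\mathbb R^n$ has room for only $O(n)$ such directions.

Two lemmas are needed. The first is a variant of Rankin's (1955) bound for vectors with nonpositive inner products. Its proof is the Gram matrix argument familiar from spherical codes (Delsarte, Goethals and Seidel 1977).

**Lemma 2.2.** Let $u_j\in\mathbb R^n$ be unit vectors indexed by a set of $N$ integers. If $\langle u_i,u_j\rangle\le4^{-|i-j|}$ for all $i,j$, then $N<3n$.

*Proof.* The matrix $g_{ij}=\langle u_i,u_j\rangle$ is positive semidefinite, with trace $N$ and rank at most $n$. Therefore $\sum g_{ij}\ge0$ and $\sum g_{ij}^2\ge N^2/n$. For $\epsilon\ge0$, the maximum of $t+t^2$ on $[-1,\epsilon]$ is $\epsilon+\epsilon^2$. Hence

$$\frac{N^2}n\le\sum_{i,j}(g_{ij}+g_{ij}^2)\le N\Big(2+2\sum_{d\ge1}(4^{-d}+16^{-d})\Big)=\frac{14}5N.\qquad∎$$

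Put $R=2^{11}$, and for $j\in\mathbb Z$ define

$$\beta_j=\frac1{1+R^j},\qquad \ell_j=\begin{cases}1,&j\ge1,\\2R^{-j},&j\le0.\end{cases}$$

Call $j$ a *level* of $S$ if there are vectors $x^k$, $k\ge-\ell_j$, such that

$$|x^0|=1,\qquad x^{k+1}=Sx^k,\qquad|x^k|\le\beta_j^k\qquad(k\ge-\ell_j). \tag{2.3}$$

**Lemma 2.3.** A positively homogeneous, monotone, nonexpansive map $S$ of $\mathbb R^n$ has fewer than $6n$ levels.

*Proof.* For each level $j\ge1$ let $u_j$ be the vector $x^0$ in (2.3). If $1\le i<j$ are levels and $d=j-i$, then (1.5) gives

$$\langle u_i,u_j\rangle\le3(\beta_j/\beta_i)^{1/2}\le3\sqrt2\,R^{-d/2}\le4^{-d}.$$

By Lemma 2.2 there are fewer than $3n$ positive levels.

Now let $j\le0$ be a level, and write $M=M_j=R^{-j}$ and $\beta=\beta_j$. Then $\beta^M\le1/2$ and $1-\beta\le1/M$. The norms $|x^k|$ are nonincreasing, so $|x^k|\ge1$ for $k\le0$.

As in Riesz's rising sun lemma, let $l$ minimize $|x^k|\beta^{-2k}$ over $-2M\le k\le0$. This quantity is at most $\beta^{2M}$ at $k=-2M$, and it exceeds $\beta^{2M}$ for $-M<k\le0$. Thus $l\le-M$.

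Put $u_j=x^l/|x^l|$. The choice of $l$ gives $|S^mu_j|\ge\beta^{2m}$ for $0\le m\le M$, whence

$$1-|S^mu_j|^2\le4m/M_j\qquad(0\le m\le M_j). \tag{2.4}$$

On the other hand $|S^mu_j|\le|x^{l+m}|\le\beta^{m-2M}$, whence

$$|S^mu_j|\le2^{2-m/M_j}\qquad(m\ge2M_j). \tag{2.5}$$

Let $i<j\le0$ be levels, and put $d=j-i$ and $m=5dM_j$. Then $2M_j\le m\le M_i$. Combining (1.4), (2.4) and (2.5),

$$\langle u_i,u_j\rangle\le2^{2-5d}+(20d\,R^{-d})^{1/2}\le\tfrac124^{-d}+\tfrac124^{-d}.$$

So there are also fewer than $3n$ nonpositive levels. ∎

*Proof of Theorem 2.1.* Let $S$ be the map in (1.3), and put $\gamma=c/a$.

*Step 1: a slow direction.* Choose $w_i\in Tz_i$ with $z_i\ne0$, $w_i\to0$ and $|w_i|/|z_i|\to1/a(T)$. We first check that $z_i\to0$.

Put $Q=I-P_c$ and $y_i=z_i+cw_i$, so that $Qy_i=cw_i\to0$. Since $Q$ is firmly nonexpansive and $Q0=0$,

$$|Q(ty)|^2\le\langle Q(ty),ty\rangle\le t\langle Qy,y\rangle\le|ty|\,|Qy|\qquad(0<t\le1).$$

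If $|y_i|\ge\epsilon>0$ along a subsequence, the points $\epsilon y_i/|y_i|$ would accumulate at a nonzero solution. Hence $y_i\to0$ and $z_i\to0$.

Pass to a subsequence on which $z_i/|z_i|\to\xi$ and $cw_i/|z_i|\to v$. By (1.3),

$$\xi=S(\xi+v),\qquad|v|\le\gamma.$$

It follows that $|S\xi-\xi|\le\gamma$. So $|S^L\xi|\ge1-L\gamma$ and $1-|S^L\xi|^2\le2L\gamma$ for all $L\ge1$. If $y$ is a unit vector with $\langle y,\xi\rangle\ge\theta$, Proposition 1.2 now gives

$$|S^Ly|\ge\theta-(2L\gamma)^{1/2},\qquad|Sy|\ge\frac{\theta^2}{9(1+\gamma)}. \tag{2.6}$$

*Step 2: the errors.* Consider a sequence satisfying (2.1) with $\eta\le1/2$, and put $e_k=|z^{k+1}-P_{c_k}z^k|$. Criterion $(A_r)$ gives $e_k\le\varepsilon_k(e_k+|z^k|)$. Therefore $e_k\le2\eta|z^k|$ and $|z^{k+1}|\le|z^k|/(1-\varepsilon_k)$. Since $\prod(1-\varepsilon_k)\ge1/2$,

$$|z^l|\le2|z^k|\qquad(l\ge k). \tag{2.7}$$

The resolvent identity gives $|P_{c_k}z-P_cz|\le|1-c_k/c|\,|z|$. Together with (1.3), these estimates yield

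$$|z^{k+1}-Sz^k|\le\tau(\eta)|z^k|\qquad(k\ge0), \tag{2.8}$$

where $\tau(\eta)$ does not depend on the sequence and tends to 0 with $\eta$.

*Step 3: the intermediate speeds.* Put

$$b=32\theta^{-3},\qquad\Gamma=b^2R^{6n}\gamma\le K^n\theta^{-6}\gamma.$$

Suppose that no $\eta$ has the stated property. Then there are sequences $\{z_\nu^k\}_k$, $\nu=1,2,\dots$, satisfying (2.1) with $\eta=\eta_\nu\to0$, for which

$$\liminf_{k\to\infty}|z_\nu^k|^{1/k}<\frac1{1+\Gamma}. \tag{2.9}$$

We may assume that $\eta_\nu\le1/2$ and that $z_\nu^0/|z_\nu^0|\to y$. Then $y$ satisfies (2.6), and (2.8) implies

$$z_\nu^k/|z_\nu^0|\to S^ky\qquad\text{for each }k. \tag{2.10}$$

Call an integer $j$ admissible if $b\gamma\le R^j\le\Gamma$ and $R^j\notin(1,b)$. At least $6n+\lfloor\log_Rb\rfloor$ integers meet the first requirement, and the second excludes at most $\lfloor\log_Rb\rfloor$. So there are at least $6n$ admissible integers. We shall show that each of them is a level of $S$, contrary to Lemma 2.3.

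Fix an admissible $j$, and write $\beta=\beta_j$ and $\ell=\ell_j$. We claim that for some $L\ge\ell$

$$|S^Ly|\beta^{-L}>\beta^{-(\ell-1)}\ge|S^ky|\beta^{-k}\qquad(0\le k<\ell). \tag{2.11}$$

The second inequality holds because $|S^ky|\le1$.

If $j\ge1$, then $R^j\ge b\max\{1,\gamma\}\ge9(1+\gamma)\theta^{-2}$. By (2.6), $|Sy|\ge R^{-j}>\beta$, and we take $L=1$.

If $j\le0$, put $M=R^{-j}$, $s=\lceil\log_2(2/\theta)\rceil$ and $L=(2+s)M$. We have $2+s\le4+\log_2(1/\theta)\le4/\theta$ and $M\gamma\le1/b$. Thus $2L\gamma\le\theta^2/4$, and (2.6) gives

$$|S^Ly|\ge\theta/2\ge2^{-s}\ge\beta^{sM}.$$

So $|S^Ly|\beta^{-L}\ge\beta^{-2M}=\beta^{-\ell}$, which proves (2.11).

*Step 4: recentring.* We shift each sequence to a maximum of its weighted norm, a device from the theory of hyperbolic systems (cf. Mañé 1977). Since $\beta\ge1/(1+\Gamma)$, (2.9) provides $N_\nu\ge L$ with

$$|z_\nu^{N_\nu}|\le\nu^{-1}\beta^{N_\nu}|z_\nu^0|.$$

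Let $k_\nu$ maximize $|z_\nu^k|\beta^{-k}$ over $0\le k\le N_\nu$. Then $|z_\nu^{k_\nu}|\ge\beta^{k_\nu}|z^0_\nu|>0$. By (2.10) and (2.11), $k_\nu\ge\ell$ for large $\nu$. Define

$$x_\nu^m=z_\nu^{k_\nu+m}/|z_\nu^{k_\nu}|\qquad(m\ge-\ell).$$

If $k_\nu+m\le N_\nu$, then $|x_\nu^m|\le\beta^m$. If $k_\nu+m>N_\nu$, then (2.7) gives

$$|x_\nu^m|\le2|z_\nu^{N_\nu}|/|z_\nu^{k_\nu}|\le2/\nu.$$

A diagonal subsequence therefore converges for every $m$. The limits satisfy $|x^0|=1$ and $|x^m|\le\beta^m$, and $x^{m+1}=Sx^m$ by (2.8). Hence $j$ is a level. ∎

**Remark.** Two classes of operators with $\bar Z=\{0\}$ and $0<a(T)<\infty$ admit much smaller constants in (1.2), by known arguments.

First let $T=\partial f$, where $f$ is closed, proper, convex and positively homogeneous of degree two. Let $\mu$ be the minimum of $2f$ on the unit sphere, attained at $u$. Then $\mu u\in\partial f(u)$. Also $\langle w,z\rangle=2f(z)\ge\mu|z|^2$ whenever $w\in\partial f(z)$. So $a(T)=1/\mu$, and the sequence starting at $u$ has rate $a(T)/(a(T)+c)$. The constant is 1.

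Next let $T$ be a matrix. Davies and Simon (2006) proved that

$$\|(\zeta I-A)^{-1}\|\le\frac{\cot(\pi/4n)}{\operatorname{dist}(\zeta,\operatorname{spec}A)}$$

for every $n\times n$ matrix $A$ and every $\zeta\notin\operatorname{spec}A$ with $|\zeta|\ge\|A\|$. Take $\zeta=1$ and $A=P_t$, multiply by $t$, and let $t\downarrow0$. It follows that $T$ has an eigenvalue $\lambda$ with $|\lambda|\le\cot(\pi/4n)/a(T)$. Since $\rho(T,c)\ge1/(1+c|\lambda|)$, we obtain (1.2) with the constant $\cot(\pi/4n)$. Equality holds when $T^{-1}$ is their triangular matrix with entries 1 on the diagonal and 2 above it, whose norm is $\cot(\pi/4n)$.

## 3. Linear Convergence: An Exponential Gap

We now show that the factor in Theorem 2.1 has to be exponential. It is not enough to produce one sequence that accelerates. Every sequence must do so, and in particular $T$ can have no slow eigenvector.

**Theorem 3.1.** Let $n\ge2$ and $a,c>0$. There is a polyhedral, strongly monotone, maximal monotone operator $T$ on $\mathbb R^n$, satisfying (H) and $a\le a(T)<\infty$, with the following property. Every sequence generated by the exact PPA with parameter $c$ either has $z^1=0$, or never vanishes and satisfies

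$$z^{k+1}=\frac a{a+(7/4)^{n-1}c}\,z^k\qquad\text{for all large }k.$$

We begin with an operator that has a path of eigenvectors running through the coordinate vectors $e_1,\dots,e_n$, along which the eigenvalue grows geometrically. Small perturbations, chosen one after another, then drive every sequence to the fast end of the path.

Fix $\kappa>7/4$ with $\kappa(\kappa-1)^2<1$. This is possible because the left side equals $63/64$ at $7/4$. Put

$$\lambda_n=(7/4)^{n-1}/a,\qquad\lambda_j=\kappa^{j-n}\lambda_n,\qquad\mu_j=\lambda_{j+1}-\lambda_j,$$

and note that $\lambda_1<1/a$. For a closed set $E\subseteq[0,1]$ containing 0 and 1, let

$$F_E(s,t)=\min_{\alpha\in E}\{\alpha^2s+(1-\alpha)^2t\}.$$

For $s,t\ge0$ we have $0\le F_E(s,t)\le\min\{s,t\}$ and $F_{[0,1]}(s,t)=st/(s+t)$, read as 0 at the origin.

Given $\delta_1,\dots,\delta_{n-1}\ge0$, write

$$\Phi_j(x)=\mu_jF_E(x_j,x_{j+1}),\qquad\sigma_j(x)=\sum_{i>j}x_i,$$

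and define $B:\mathbb R^n\to\mathbb R^n$ by

$$B_j(x)=\lambda_jx_j+\Phi_j(x)-\Phi_{j-1}(x)+\delta_j\sigma_j(x)-\delta_{j-1}x_{j-1}. \tag{3.1}$$

Terms containing $\Phi_0$, $\Phi_n$, $\delta_0$ or $\delta_n$ are zero. The path of eigenvectors comes from the identities

$$\lambda_js+\mu_j\frac{st}{s+t}=s\,\frac{\lambda_js+\lambda_{j+1}t}{s+t},\qquad\lambda_{j+1}t-\mu_j\frac{st}{s+t}=t\,\frac{\lambda_js+\lambda_{j+1}t}{s+t}. \tag{3.2}$$

Finally, let $T=B+N_{\mathbb R^n_+}$, where $N_{\mathbb R^n_+}$ is the normal cone mapping of the orthant, empty outside the orthant.

**Lemma 3.2.** There is $\bar\delta>0$ such that, for every $E$ and all $\delta_j\in[0,\bar\delta]$, the operator $T$ is maximal and strongly monotone, satisfies (H), and has $a\le a(T)<\infty$.

*Proof.* Let $h=x-x'$. The difference $F_E(x_j,x_{j+1})-F_E(x'_j,x'_{j+1})$ lies between the values at $(h_j,h_{j+1})$ of two of the linear forms defining $F_E$. It therefore equals $ph_j+qh_{j+1}$ for some $p,q\in[0,1]$. For such $p,q$,

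$$(ph_j+qh_{j+1})(h_j-h_{j+1})\ge-|h_jh_{j+1}|-h_{j+1}^2.$$

Suppose first that all $\delta_j$ vanish, and put $\zeta_j=(\lambda_j/\kappa)^{1/2}|h_j|$. Since $\lambda_{j+1}-\mu_j=\lambda_{j+1}/\kappa$,

$$\langle Bx-Bx',h\rangle\ge\sum_j\zeta_j^2-(\kappa-1)\sqrt\kappa\sum_{j<n}\zeta_j\zeta_{j+1}\ge\big(1-(\kappa-1)\sqrt\kappa\big)\sum_j\zeta_j^2.$$

Thus $B$ is strongly monotone, with a constant independent of $E$. The terms containing the $\delta_j$ are linear, so strong monotonicity persists when $\bar\delta$ is small.

Since $B$ is continuous on $\mathbb R^n$, the sum $T$ is maximal (Rockafellar 1970). As $0\in T0$, strong monotonicity gives $\bar Z=\{0\}$ and $a(T)<\infty$. The graph of $T$ is a cone, so its resolvents are positively homogeneous and (H) holds.

Lastly, $Te_1$ contains $Be_1=\lambda_1e_1-\delta_1e_2$, whose norm is at most $1/a$ when $\bar\delta$ is small. By homogeneity, $a(T)\ge a$. ∎

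From now on all $\delta_j$ lie in $[0,\bar\delta]$, and $P=P_c$. The relation $x=Pz$ means that

$$x\ge0,\qquad z_i\le x_i+cB_i(x)\ \text{ for all }i,\ \text{ with equality if }x_i>0. \tag{3.3}$$

Put $\Lambda=1+c(\lambda_n+n\bar\delta)$ and $\eta_j=c\delta_j/\Lambda$. Define the cones

$$C_j=\{z\ge0:z_1=\dots=z_{j-1}=0\},\qquad U_j=\{z\in C_j:z_j<\eta_j\sigma_j(z)\},$$

the first for $j\le n$ and the second for $j<n$.

**Lemma 3.3.** The map $P$ sends $C_j\setminus\{0\}$ into itself, and sends $U_j$ into $C_{j+1}$.

*Proof.* Let $z\in C_j\setminus\{0\}$ and $x=Pz$. By (3.3), $x=0$ would force $z\le0$, so $x\ne0$. If $i$ is the first index with $x_i>0$, then $B_i(x)>0$, and hence $z_i>0$. Thus $i\ge j$ and $x\in C_j$.

Summing (3.3) over $i>j$ gives $\sigma_j(z)\le\Lambda\sigma_j(x)$. If $j<n$ and $x_j>0$, then

$$z_j\ge c\delta_j\sigma_j(x)\ge\eta_j\sigma_j(z),$$

so $z\notin U_j$. ∎

For $j<n$, say that $(\Pi_j)$ holds if $\{P^kz\}_{k\ge0}$ meets $U_j$ for every $z\in C_j\setminus\{0\}$.

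**Lemma 3.4.** Suppose that $E=[0,1]$, that $\delta_j>0$, and that $\delta_i=0$ for all $i>j$. Then $(\Pi_j)$ holds.

*Proof.* Suppose that a sequence $z^k=P^kz$ in $C_j\setminus\{0\}$ avoids $U_j$. Write $\delta=\delta_j$, $\eta=\eta_j$ and

$$p_k=z_j^k,\qquad q_k=z_{j+1}^k,\qquad m_k=\sigma_{j+1}(z^k).$$

Then $p_k\ge\eta(q_k+m_k)$. Since $z^k\ne0$, it follows that $p_k>0$.

Let $k\ge1$, and consider (3.3) with $z=z^{k-1}$ and $x=z^k$. If $q_k=0$, row $j+1$ gives $q_{k-1}\le-c\delta p_k<0$, which is impossible. So $q_k>0$. If $i\ge j+2$ and $z_i^k=0$, then $B_i(z^k)=0$, and hence $z_i^{k-1}=0$. All rows $i\ge j$ are therefore equalities.

By (3.2), rows $j$ and $j+1$ read

$$p_{k-1}=h_kp_k+c\delta(q_k+m_k),\qquad q_{k-1}=h_kq_k+c\Phi_{j+1}(z^k)-c\delta p_k, \tag{3.4}$$

where

$$h_k=1+c\,\frac{\lambda_jp_k+\lambda_{j+1}q_k}{p_k+q_k}\in[1,\Lambda].$$

We claim that

$$\Phi_{j+1}(z^k)\le\delta p_k\qquad\text{for all large }k. \tag{3.5}$$

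This is trivial if $j=n-1$. Otherwise put

$$g_k=1+c\,\frac{\lambda_{j+1}q_k+\lambda_{j+2}m_k}{q_k+m_k}\in[1,\Lambda].$$

Since $z^k_{j+2}\le m_k$, we have $\Phi_{j+1}(z^k)\le\mu_{j+1}q_km_k/(q_k+m_k)$. Summing the rows $i\ge j+2$ and using (3.2),

$$m_{k-1}\ge m_k+c\big(\lambda_{j+2}m_k-\Phi_{j+1}(z^k)\big)\ge g_km_k.$$

Dropping the term $-\Phi_j$ from row $j+1$ and using (3.2) again,

$$q_{k-1}\le g_kq_k-c\delta p_k\le(g_k-c\delta\eta)q_k.$$

For $k\ge2$ the left side is positive, so $c\delta\eta<g_k\le\Lambda$ and

$$\frac{m_k}{q_k}\le\Big(1-\frac{c\delta\eta}\Lambda\Big)\frac{m_{k-1}}{q_{k-1}}.$$

Thus $m_k/q_k\to0$. For large $k$ this gives $\Phi_{j+1}(z^k)\le\mu_{j+1}m_k\le\delta\eta q_k\le\delta p_k$, which is (3.5).

By (3.4) and (3.5), for all large $k$ we have $q_{k-1}\le h_kq_k$, and therefore

$$\frac{p_{k-1}}{q_{k-1}}\ge\frac{p_k}{q_k}+\frac{c\delta}\Lambda.$$

A sequence of positive numbers cannot decrease by a fixed amount at every step. ∎

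*Proof of Theorem 3.1.* We first show that $(\Pi_j)$ survives small changes of $B$, within the family (3.1), that keep $\delta_j$ fixed.

Put $\psi(z)=z_j-\eta_j\sigma_j(z)$. If $(\Pi_j)$ holds, compactness provides $N$ and $\epsilon>0$ such that

$$\min_{0\le k\le N}\psi(P^kz)\le-\epsilon\qquad\text{for all unit vectors }z\in C_j.$$

Let $\tilde B$ be another map of the family, with corresponding resolvent $\tilde P$. Let $\Delta$ be the maximum of $|Bx-\tilde Bx|$ over $x\ge0$, $|x|\le1$. The identity

$$\tilde Pz=P\big(z+c(B-\tilde B)(\tilde Pz)\big)$$

and nonexpansiveness give $|\tilde P^kz-P^kz|\le kc\Delta|z|$. The cone $C_j$ is invariant under $\tilde P$ by Lemma 3.3, and $U_j$ is unchanged. Hence $(\Pi_j)$ holds for $\tilde B$ when $\Delta$ is small enough.

Now start with $E=[0,1]$ and all $\delta_j=0$. For $j=1,\dots,n-1$ in turn, give $\delta_j$ a value in $(0,\bar\delta]$ so small that $(\Pi_1),\dots,(\Pi_{j-1})$ persist. Lemma 3.4 then supplies $(\Pi_j)$.

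Finally, replace $E$ by a finite grid in $[0,1]$ containing the endpoints. As the mesh tends to zero, $F_E\to F_{[0,1]}$ uniformly on bounded sets. So all the properties $(\Pi_j)$ hold for a fine enough grid. Now $B$ is piecewise linear, $T$ is polyhedral, and Lemma 3.2 applies.

For any $z^0$ we have $z^1\in C_1$. If $z^1\ne0$, the properties $(\Pi_j)$ and Lemma 3.3 carry the sequence through $C_2,C_3,\dots$ into $C_n\setminus\{0\}$, where it stays. On the ray $C_n$, (3.3) reduces to $Pz=z/(1+c\lambda_n)$. This is the asserted factor. ∎

## 4. Superlinear Convergence and Finite Termination

Luque (1984, Ths. 3.1 and 3.2) obtained superlinear convergence and finite termination from growth conditions that imply $a(T)=0$. Under (H), Theorem 2.1 shows that $a(T)=0$ is necessary if every starting point is to behave in this way. Call $z^0$ *superlinear* if $|P_c^kz^0|^{1/k}\to0$. This includes finite termination.

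**Corollary 4.1.** Let $T$ be a maximal monotone operator on $\mathbb R^n$ satisfying (H), and let $c>0$.

(i) Every starting point is superlinear if and only if $a(T)=0$.

(ii) If $a(T)>0$, the superlinear starting points have upper Lebesgue density at most $1/2$ at the solution.

(iii) $\rho(T,c)<1$ if and only if $a(T)<\infty$.

*Proof.* The "if" statements follow from Theorem 1.1. Suppose that $a(T)>0$. For each $\theta\in(0,1]$, Theorem 2.1 shows that no small nonzero vector in the cone $\langle z,\xi\rangle\ge\theta|z|$ is superlinear. The proportion of a ball centred at 0 that this cone occupies tends to $1/2$ as $\theta\downarrow0$. This proves (ii) and completes (i). If $a(T)=\infty$, Theorem 2.1 applies with every $a>0$ and gives $\rho(T,c)=1$. ∎

The density $1/2$ is attained by $T=I+N_C$ with $C=\mathbb R_+e_1$. Here $a(T)=1$, and $P_c$ vanishes on a half-space.

The following examples have $a(T)>0$ and $\rho(T,c)=0$. Each gives up one hypothesis of Theorem 2.1.

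**Example 4.2** (several solutions). Let $T=J+N_{\mathbb R^2_+}$, where $J$ is Luque's rotation. The resolvents are positively homogeneous, and $\bar Z=\mathbb R_+\times\{0\}$. If $w\in Tz$, then $w_1\le-z_2$, so $|z-\bar Z|=z_2\le|w|$. Equality holds for $z=(0,t)$, $w=(-t,0)$. Thus $a(T)=1$.

An exact sequence satisfies $z_1^{k+1}\ge z_1^k+cz_2^{k+1}$, and $z^k\ge0$ for $k\ge1$. It also satisfies $z_2^{k+1}=z_2^k-cz_1^{k+1}$ whenever $z_2^{k+1}>0$. If $z_2^k$ were positive for all $k\ge1$, it would decrease by at least the fixed positive amount $cz_1^2$ at each step. So the algorithm terminates from every starting point.

**Example 4.3** (no directional derivative). Let $n=1$, $c=1$, $r_j=2^{-2^j}$ for $j\ge0$, and $r_{-1}=\infty$. Let $T^{-1}$ be the odd staircase equal to $r_j$ on $(r_j,r_{j-1})$ and to 0 at 0, with its jumps filled in. Then $\bar Z=\{0\}$ and $a(T)=1$.

In an exact step $z^k=z^{k+1}+w$, where $w\in Tz^{k+1}$. If $|z^k|\le r_j$ and $z^{k+1}\ne0$, then $|w|<r_j$, and so $|z^{k+1}|\le r_{j+1}$. Since $|z^1|\le r_0$, every sequence satisfies $|z^{k+1}|\le r_k$.

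**Example 4.4** (infinite dimension). On $L^2(0,1)$ let $T=V^{-1}$, where $(Vf)(t)=\int_0^tf$ is the Volterra operator. It is classical that $V$ is bounded and monotone, with spectrum $\{0\}$. Hence $T$ is maximal monotone, $\bar Z=\{0\}$ and $a(T)=\|V\|>0$. The resolvent $P_c=V(V+cI)^{-1}$ is linear and has spectral radius zero.
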